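# Finite Satisfiability for Data-Aware Modal Logic with Regular Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Path Predicate Modal Logic (PPML) with regular path expressions, converse, and XPath-style tests on the data values at the ends of two paths. Both predicates and tests compare values by equality and order. We prove that satisfiability over finite data graphs is ExpTime-complete if path predicates have arity at most two, and also if they have arbitrary arity but converse is not used. Under the same restrictions, satisfiability over arbitrary graphs with values in $\mathbb N$, $\mathbb Z$ or $\mathbb Q$ is ExpTime-complete. With converse and arity three, all these problems are undecidable. As a consequence, containment over finite graphs is ExpTime-complete for Graph XPath with Kleene star, converse and two-path data tests, without path complement or intersection. The proof turns the search for a finite model into a colouring problem for graphs of bounded rank-width.

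## 1 Introduction

Data-aware modal logics describe graphs whose points carry values from an infinite domain. Their characteristic construct is the data test $\langle\alpha=\beta\rangle$ of XPath, which asks for an $\alpha$-path and a $\beta$-path ending in the same value. Since databases are finite, the static analysis of such languages, and query containment in particular, rests on satisfiability over finite models.

This problem has been studied mostly on trees. Downward XPath with data equality is ExpTime-complete over finite trees [13], and with upward navigation it is decidable but not primitive recursive [14]. On graphs, the corresponding language is Graph XPath (GXPath) [20]. Its containment problem was investigated in [18], where decidability is obtained for the data-free fragment without path complement. Hybrid XPath with data tests is decidable on graphs in the absence of Kleene star [1, 2]. To our knowledge, finite satisfiability and containment have remained unsettled when data tests are combined with Kleene star and converse.

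Path Predicate Modal Logic (PPML) was introduced in [15] as an abstract setting for data-aware navigation. Its formulas are evaluated on sequences of points, and its atoms inspect the last few of them. Fervari, Figueira, Goren-Roig and Torres [12] develop its model theory under this valuation semantics. They propose adding path constructors and clarifying the connections with data-aware query languages.

The current paper takes up both proposals. We interpret path predicates as comparisons of ordered data, add regular paths and data tests, and determine which combinations of arity and direction are decidable. The main difficulty comes from negated tests. The formula $\neg\langle\alpha=\beta\rangle$ says that two unbounded sets of values are disjoint. In an infinite model fresh values are always available, whereas a finite model must reuse them. We show that reusing values amounts to colouring a graph of bounded rank-width. By a theorem of Dvořák and Král' [11], only large cliques can prevent such a colouring, and we detect large cliques with a small automaton.

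Several ingredients come from earlier work. Deciding finite satisfiability through a condition on regular infinite trees goes back to Bojańczyk [4]. Bednarczyk and Swoboda [3] recently used this strategy for PDL with loops, when the negated non-atomic loops are transitive closures. Logics with constraints over $\mathbb Z$ are handled in [6, 8, 10, 19] by bounding strict chains of values between two fixed values; see also [9]. Those logics compare values at bounded distance. Our *ladders* are a version of their chain condition for sets of values.

**Outline and Contributions.** In Sec. 2 we introduce the logic XPPML. For arity at most two, we show that a model with finitely many values yields a finite model (Lemma 4). In Sec. 3 we represent models by labelled trees, called certificates. In Sec. 4 we prove that a regular certificate without ladders can be given integer values (Prop. 14).

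Sec. 5 contains the main result (Thm. 16). For formulas of arity at most two, and for converse-free formulas of any arity, finite satisfiability and satisfiability over $\mathbb N$, $\mathbb Z$ and $\mathbb Q$ are ExpTime-complete. We derive the same bound for Hybrid XPath with Kleene star and for containment (Cor. 17). We then prove undecidability for converse with arity three (Thm. 18), and for order tests on three paths (Prop. 19). Sec. 6 closes with some open questions.

## 2 XPPML and Basic Constructions

### 2.1 Path Predicates and Data Tests

**Preliminaries.** We fix countable sets of propositions, edge labels and attributes. A **data graph** $\mathcal G$ over a linear order $\mathbb D$ consists of a nonempty set $V$ of points, a relation $E_a\subseteq V^2$ for each label $a$, a subset of $V$ for each proposition, and a function $f:V\to\mathbb D$ for each attribute $f$.

A **step** is a label $a$ or its converse $a^-$. If $(x,y)\in E_a$, then $y$ is an **$a$-neighbour** of $x$, and $x$ is an **$a^-$-neighbour** of $y$. A **valuation** is a sequence $s\in V^+$. We write $s[i]$ for its $i$-th point counted from the end. A **comparator** is a set ${\bowtie}\subseteq\{<,=,>\}$, and $d\bowtie d'$ means that one of its members holds between $d$ and $d'$.

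**Syntax and Semantics of XPPML.** Formulas and path expressions are generated by

$$
\begin{aligned}
\phi,\psi&::=\top\mid p\mid f_i\bowtie g_j\mid\neg\phi\mid\phi\land\psi\mid\langle\alpha.f\bowtie\beta.g\rangle,\\
\alpha,\beta&::=\delta\mid\phi?\mid\alpha;\beta\mid\alpha\cup\beta\mid\alpha^*,
\end{aligned}
$$

where $p$ is a proposition, $f,g$ are attributes, $\delta$ is a step, and $i,j\ge1$ are written in unary. We call $f_i\bowtie g_j$ a **path predicate** and $\langle\alpha.f\bowtie\beta.g\rangle$ a **data test**.

Path expressions denote relations between valuations. A step $\delta$ relates $s$ to $sy$ for each $\delta$-neighbour $y$ of $s[1]$. The expression $\phi?$ relates $s$ to itself if $\mathcal G,s\models\phi$. The remaining constructors are composition, union and reflexive-transitive closure. Let $S(s,\alpha.f)$ be the set of values $f(t[1])$ such that $\alpha$ relates $s$ to $t$. Then

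$$
\begin{array}{lcl}
\mathcal G,s\models p&\text{iff}& p\text{ holds at }s[1],\\
\mathcal G,s\models f_i\bowtie g_j&\text{iff}&\max(i,j)\le|s|\text{ and }f(s[i])\bowtie g(s[j]),\\
\mathcal G,s\models\langle\alpha.f\bowtie\beta.g\rangle&\text{iff}& d\bowtie d'\text{ for some }d\in S(s,\alpha.f),\ d'\in S(s,\beta.g).
\end{array}
$$

We write $\varepsilon$ for $\top?$. The formula $\langle\alpha\rangle\phi$ abbreviates $\langle(\alpha;\phi?).f\bowtie\varepsilon.f\rangle$ with the full comparator, and $[\alpha]$ is its dual. For a designated label $E$, we put $\Diamond=\langle E\rangle$ and $\Box=[E]$.

The **arity** of a formula is the largest index in its path predicates, or $1$ if there are none. A formula is **forward** if it has no converse step. PPML with predicates defined by order comparisons is part of the forward fragment. GXPath with two-path data tests, without path complement or intersection, is part of the fragment of arity one.

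A formula is **satisfiable over $\mathbb D$** if it holds at some valuation of a data graph over $\mathbb D$. It is **finitely satisfiable** if the graph can be chosen finite; this does not depend on the infinite order $\mathbb D$. We only need to consider valuations of length one. Indeed, we may replace $\phi$ by $\langle b^*\rangle\phi$ for a fresh label $b$, which can be interpreted as the total relation.

**Example 1.** The formula $[E^*](\Diamond\top\land\neg\langle\varepsilon.f=(E;E^*).f\rangle)$ is satisfiable over $\mathbb N$, but not finitely. Its conjunction with $\neg\langle E^*.f<\varepsilon.l\rangle\land\neg\langle E^*.f>\varepsilon.h\rangle$ is satisfiable over $\mathbb Q$, but not over $\mathbb Z$. The formula $[E^*]\Diamond(f_1<f_2)$ is satisfiable over $\mathbb Z$, but not over $\mathbb N$. Thus the four satisfiability problems are different.

### 2.2 Types and Labellings

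From here until Prop. 15, we fix a formula $\phi$ of arity at most two and ignore all symbols not occurring in it. Let $F$ be its set of attributes, which we may assume nonempty. By induction, the truth of a subformula at $s$ depends only on the last two points of $s$.

For each side $\alpha.f$ of each data test in $\phi$, fix a nondeterministic automaton of linear size for $\alpha$, whose letters are steps and expressions $\psi?$. We call $f$ the attribute of this automaton, and we take the state sets to be disjoint. For a state $q$, define $S(s,q)$ like $S(s,\alpha.f)$, using the words accepted from $q$.

A **move** is a transition $m=(q,\delta,q')$ reading a step. Let $M$ be the set of moves, and call the elements of $K=F\cup M$ **keys**. For a point $x$, put

$$S(x,f)=\{f(x)\},\qquad S(x,m)=\bigcup\{S(xy,q')\mid y\text{ is a }\delta\text{-neighbour of }x\}.$$

A **type** consists of a set of propositions and of sets $\mathrm{cmp}(k,k')\subseteq\{<,=,>\}$ for $k,k'\in K$. We require that $\mathrm{cmp}(k,k')$ contains $>$ iff $\mathrm{cmp}(k',k)$ contains $<$. The **true type** of $x$ lists the propositions holding at $x$ and the relations that hold between some element of $S(x,k)$ and some element of $S(x,k')$. The **view** of a valuation $s$ is the total preorder induced by the values $f(s[i])$ on the pairs $(f,i)$ with $i\le\min(2,|s|)$.

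Given a type and a view, we define **formal truth** of subformulas and sets $\mathrm{first}(q)\subseteq K$ by recursion on the nesting of data tests.

- Propositions are read from the type and path predicates from the view. Boolean connectives are treated as usual.
- Consider the states reachable from $q$ by transitions $\psi?$ with $\psi$ formally true. The set $\mathrm{first}(q)$ consists of the moves leaving these states, together with the attribute of the automaton if one of these states is final.
- A data test with comparator $\bowtie$ and initial states $q,q'$ is formally true if $\mathrm{cmp}(k,k')$ meets $\bowtie$ for some $k\in\mathrm{first}(q)$ and $k'\in\mathrm{first}(q')$.

**Definition 2.** A **labelling** $\tau$ of $\mathcal G$ assigns to each point a type with the correct propositions. For $m=(q,\delta,q')$, we write $(x,m)\to(y,k)$ if $y$ is a $\delta$-neighbour of $x$ and $k\in\mathrm{first}(q')$, computed from $\tau(y)$ and the view of $xy$. Let

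$$S^\tau(x,k)=\{f(y)\mid f\in F,\ (x,k)\to^*(y,f)\}.$$

The labelling is **coherent** if, at every $x$, the set $\mathrm{cmp}(k,k')$ consists exactly of the relations that hold between some element of $S^\tau(x,k)$ and some element of $S^\tau(x,k')$.

**Lemma 3.** *The labelling by true types is coherent. For every coherent $\tau$ we have $S^\tau(x,k)=S(x,k)$, and a subformula holds at $s$ iff it is formally true for $\tau(s[1])$ and the view of $s$.*

*Proof.* Let $\tau$ be either coherent or the labelling by true types. We show that truth and formal truth agree, by induction on the nesting depth of data tests. Depth $0$ is immediate.

Assume the claim up to depth $n$. The automata of tests of depth at most $n+1$ only read formulas of depth at most $n$. Hence, for their states and keys,

$$S(s,q)=\bigcup_{k\in\mathrm{first}(q)}S(s[1],k)\qquad\text{and}\qquad S^\tau(x,k)=S(x,k).$$

Under either assumption on $\tau$, the sets $\mathrm{cmp}(k,k')$ for these keys are then the true ones. This gives the claim for depth $n+1$. At the end of the induction $S^\tau=S$ on all keys, which also shows that the labelling by true types is coherent. ∎

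A filtration in the style of [16] now reduces finiteness of the graph to finiteness of its set of values.

**Lemma 4.** *If $\phi$ holds at a point of a data graph in which only finitely many values occur, then $\phi$ is finitely satisfiable.*

*Proof.* Identify two points if they have the same true type and the same sets $S(x,k)$ for all $k\in K$. There are finitely many classes, and each inherits a type and attribute values. Put an $a$-edge between two classes if there is one between some of their members.

Every transition $(x,m)\to(y,k)$ projects to the quotient. Conversely, a transition $([x],m)\to([y],k)$ comes from a transition between members, so it implies $S(y,k)\subseteq S(x,m)$. By induction on the length of paths, $S^\tau([x],k)=S(x,k)$. The inherited labelling is therefore coherent, and Lemma 3 applies. ∎

## 3 Certificates

We now describe models by trees over a finite alphabet. Each node stores polynomially many values and sets of values, and the labels record how these compare at adjacent nodes.

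### 3.1 Preorders along a Tree

A **bag** of a tree $T$ is a single node or a pair of adjacent nodes. Let $X$ be a finite set. A **local preorder** on $X$ assigns to each bag $B$ a preorder on $B\times X$, so that the preorder of a pair restricts to those of its two nodes. Its **closure** is the transitive closure of the union of these preorders.

**Lemma 5.** *On each bag, the closure agrees with the given preorder. If $x\neq y$ and $(x,\xi)$ is below $(y,\eta)$ in the closure, then this is witnessed by a chain having exactly one element at each node of the path from $x$ to $y$.*

*Proof.* Take a shortest chain between two given elements. No two consecutive links lie in a common bag, since they could be merged by transitivity. So, if there are at least two links, none stays at a node and none returns along the edge just used. The chain therefore follows a simple path of $T$. Both claims follow. ∎

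We call such a chain a **strand**.

### 3.2 Certificates and Their Solutions

Let $J=\{0,\dots,6|K|^2\}$. The set of **register names** is

$$R=F\cup\{w_j\mid j\in J\}\cup\{\mathrm{lo}_m,\mathrm{hi}_m\mid m\in M\}\cup\{\mathrm{bot},\mathrm{top}\}.$$

The $w_j$ will hold witnesses for data tests, while $\mathrm{lo}_m$ and $\mathrm{hi}_m$ will bound $S(x,m)$. For $f\in F$, both $\mathrm{lo}_f$ and $\mathrm{hi}_f$ stand for $f$.

The set $P$ of **port names** contains $[{*}r]$ for $r\in R$ and ${*}\in\{=,\ne,<,\le,>,\ge\}$, standing for the set $\{d\mid d*r\}$. It also contains $[m]$ and $\overline{[m]}$ for $m\in M$, standing for $S(x,m)$ and its complement. For $f\in F$ we write $[f]$ for $[{=}f]$. Every $p\in P$ has an evident complement $\bar p\in P$.

Given a tree $T$, a **register** is an element of $T\times R$, a **cell** is an element of $T\times F$, and a **port** is an element of $T\times P$. For a register $v=(x,r)$, we write $[{*}v]$ for the port $(x,[{*}r])$.

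**Definition 6.** A **certificate** is a nonempty prefix-closed set $T\subseteq J^*$ equipped with:

- a local preorder $\le$ on $R$, total on each bag, and a local preorder $\subseteq$ on $P$;
- for each node $x$, a type $\tau(x)$, a partial function $\mathrm{dem}_x:J\to K$ of *demands*, and a set $N(x)\subseteq P^4$;
- for each node $xj$, a step $\delta$, which makes $xj$ a $\delta$-neighbour of $x$.

The steps turn $T$ into a graph, and $\le$ provides the views of its nodes and edges. So the relation $\to$ of Def. 2 makes sense on $T$. Equality of registers in a bag means equivalence under $\le$. We require the following.

- **(root)** $\phi$ is formally true at the root.
- **(bag)** In each bag, $p\subseteq p'$ implies $\bar p'\subseteq\bar p$. On the ports $[{*}v]$, the relation $\subseteq$ is inclusion of the sets $\{d\in\mathbb R\mid d*v\}$, when the registers are given real values inducing $\le$. Adjacent nodes have equal $\mathrm{bot}$ and equal $\mathrm{top}$, and $\mathrm{bot}<f<\mathrm{top}$ at each node for all $f\in F$.
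- **(move)** If $(x,m)\to(y,k)$, then $(y,[k])\subseteq(x,[m])$, $(x,\mathrm{lo}_m)\le(y,\mathrm{lo}_k)$ and $(y,\mathrm{hi}_k)\le(x,\mathrm{hi}_m)$.
- **(neg)** At each node, if $\mathrm{cmp}(k,k')$ does not contain $=$, then $[k]\subseteq\overline{[k']}$. If it does not contain $<$, then $\mathrm{hi}_{k'}\le\mathrm{lo}_k$.
- **(pos)** At each node $x$, for every ${\sim}\in\mathrm{cmp}(k,k')$ there are $j,j'$ with $\mathrm{dem}_x(j)=k$, $\mathrm{dem}_x(j')=k'$ and $w_j\sim w_{j'}$.
- **(dem)** If $\mathrm{dem}_x(j)=f\in F$, then $w_j=f$ at $x$. If $\mathrm{dem}_x(j)=m\in M$, then $xj\in T$, $\mathrm{dem}_{xj}(0)$ is defined, $(x,m)\to(xj,\mathrm{dem}_{xj}(0))$, and $(x,w_j)=(xj,w_0)$.
- **(end)** No infinite branch takes direction $0$ from some point on.
- **(meet)** $([f],[f],[f],[f])\in N(x)$ for all $f\in F$. If $x,y$ lie in a common bag, $(p_1,\dots,p_4)\in N(x)$ and $(x,p_i)\subseteq(y,p_i')$ for all $i$, then $(p'_1,\dots,p'_4)\in N(y)$.

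The set $N(x)$ is meant to list the quadruples of ports having a data value in common.

Let $\preceq$ and $\sqsubseteq$ be the closures of $\le$ and $\subseteq$. We write $v\approx w$ if $v\preceq w\preceq v$, and $v\prec w$ if $v\preceq w$ but not $w\preceq v$. Two registers are in **conflict**, written $v\mathrel\#w$, if $[{=}v]\sqsubseteq[{\ne}w]$.

**Lemma 7.** *In every certificate:*

1. *$v\preceq w$ implies $[{\le}v]\sqsubseteq[{\le}w]$ and $[{\ge}w]\sqsubseteq[{\ge}v]$;*
2. *conflict is symmetric, irreflexive and invariant under $\approx$;*
3. *$v\prec w$ implies $v\mathrel\#w$.*

*Proof.* Item 1 holds for each link of a chain, by (bag).

Symmetry follows by taking complements. Irreflexivity follows from Lemma 5, since $[{=}v]\subseteq[{\ne}v]$ fails in a bag. If $v\approx v'$, then by Lemma 5 every link of a chain from $v'$ to $v$ is an equality. Hence $[{=}v']\sqsubseteq[{=}v]$, which gives invariance.

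If $v\prec w$, a chain from $v$ to $w$ has a strict link $u<u'$. Then

$$[{=}v]\sqsubseteq[{\le}v]\sqsubseteq[{\le}u]\sqsubseteq[{<}u']\sqsubseteq[{<}w]\sqsubseteq[{\ne}w].\qquad∎$$

A **solution** on a set of cells is a map $\nu$ from that set to a linear order such that $v\preceq w$ implies $\nu(v)\le\nu(w)$, and $v\mathrel\#w$ implies $\nu(v)\ne\nu(w)$. By Lemma 7(3), $v\prec w$ then implies $\nu(v)<\nu(w)$. A solution of the certificate is a solution on all its cells.

**Proposition 8.** *If a certificate has a solution in $\mathbb D$, then $\phi$ is satisfiable over $\mathbb D$. Every certificate has a solution in $\mathbb Q$.*

*Proof.* Make $T$ a data graph by putting $f(x)=\nu(x,f)$ and reading the propositions from $\tau$. By Lemma 5, $\nu$ induces the prescribed order on the cells of each bag. So the views and the relation $\to$ are those of the certificate. By (root) and Lemma 3, it suffices to show that $\tau$ is coherent.

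Suppose ${\sim}\in\mathrm{cmp}(k,k')$ at $x$, and take $j,j'$ as in (pos). By (dem) and (end), there are cells $v,v'$ with

$$(x,k)\to^*v\approx(x,w_j)\qquad\text{and}\qquad(x,k')\to^*v'\approx(x,w_{j'}).$$

According to $\sim$, we have $v\prec v'$, $v\approx v'$ or $v'\prec v$. In each case $\nu(v)\sim\nu(v')$.

Conversely, let $v,v'$ be cells with $(x,k)\to^*v$ and $(x,k')\to^*v'$. By (move), $[{=}v]\sqsubseteq(x,[k])$ and $(x,\mathrm{lo}_k)\preceq v\preceq(x,\mathrm{hi}_k)$, and likewise for $v'$ and $k'$. If $\mathrm{cmp}(k,k')$ does not contain $=$, then (neg) gives

$$[{=}v]\sqsubseteq(x,[k])\sqsubseteq(x,\overline{[k']})\sqsubseteq[{\ne}v'],$$

so $\nu(v)\ne\nu(v')$. If it does not contain $<$, then (neg) gives $v'\preceq v$, so $\nu(v)<\nu(v')$ fails. The case of $>$ is symmetric.

For the second claim, extend the countable partial order of $\approx$-classes to a linear order and embed it in $\mathbb Q$. By Lemma 7(2), conflicting cells lie in different classes. ∎

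### 3.3 Ladders

Over $\mathbb Z$, there is no infinite strictly decreasing sequence of subsets of a bounded interval. The next definition describes such a sequence in terms of ports.

**Definition 9.** Let $c=(p_1,p_2,p_3)\in P^3$, and let $y$ be a descendant of $x$. We write $x\Rightarrow_c y$ if:

1. $(y,p_i)\sqsubseteq(x,p_i)$ for $i=1,2,3$; and
2. there are a node $z$ strictly between $x$ and $y$ and a tuple $(n_1,\dots,n_4)\in N(z)$ such that $(z,n_i)\sqsubseteq(x,p_i)$ for $i=1,2,3$, and $(z,n_4)\sqsubseteq(y,\bar p_1)$.

A **ladder** is an infinite sequence $x_0\Rightarrow_cx_1\Rightarrow_c\cdots$ where $c=(p,[{\ge}r],[{\le}r'])$, and where $\mathrm{bot}<r$ and $r'<\mathrm{top}$ at $x_0$.

By Lemma 5, whether $x\Rightarrow_cy$ holds depends only on the labels along the path from $x$ to $y$.

**Proposition 10.** *If $\phi$ is satisfiable over $\mathbb Q$, then it has a certificate. If it is satisfiable over $\mathbb Z$, then it has a certificate without ladders.*

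*Proof.* Let $\phi$ hold at a point of a data graph $\mathcal G$ over $\mathbb D\in\{\mathbb Q,\mathbb Z\}$, labelled by its true types. Identify $\mathbb D$ with an isomorphic subset of the real interval $(0,1)$. For $\mathbb Z$, choose a subset whose only accumulation points are $0$ and $1$.

We build $T$ together with a map $x\mapsto x^\circ$ into $\mathcal G$, sending the root to the given point. A node $x$ takes its type and attribute values from $x^\circ$. We set $\mathrm{bot}=0$, $\mathrm{top}=1$, $\mathrm{lo}_m=\inf S(x^\circ,m)$ and $\mathrm{hi}_m=\sup S(x^\circ,m)$, with $\inf\emptyset=1$ and $\sup\emptyset=0$.

For each $k,k'$ and each ${\sim}\in\mathrm{cmp}(k,k')$, choose $d\in S(x^\circ,k)$ and $d'\in S(x^\circ,k')$ with $d\sim d'$. Store them in unused registers $w_j,w_{j'}$ with $j,j'\ge1$, and put $\mathrm{dem}_x(j)=k$ and $\mathrm{dem}_x(j')=k'$. Registers that remain unused get the value $0$.

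Suppose that $\mathrm{dem}_x(j)$ is a move $m$ and that $w_j$ holds $d$, where now $j=0$ is allowed. Take a shortest $\to$-path in $\mathcal G$ from $(x^\circ,m)$ to a pair $(z,f)$ with $f(z)=d$, and let $(y,k)$ be its second element. Create the child $xj$ with the step of $m$, and put $(xj)^\circ=y$, $\mathrm{dem}_{xj}(0)=k$ and $w_0=d$ at $xj$. The length of the shortest path decreases along direction $0$, so (end) holds.

Interpret every port as its intended subset of $\mathbb R$. Let $\le$ and $\subseteq$ be the actual order and inclusion, and let $N(x)$ list the quadruples whose intersection meets $\mathbb D$. Transitions of $T$, in either direction, project to transitions of $\mathcal G$. Hence $(x,m)\to(y,k)$ implies $S(y^\circ,k)\subseteq S(x^\circ,m)$, which gives (move). The other conditions hold by construction.

Finally, let $\mathbb D=\mathbb Z$ and suppose there is a ladder. Let $I_n$ be the set of elements of $\mathbb D$ lying in all three sets $(x_n,p_i)$. Then $I_0$ is finite, since it lies in a compact subinterval of $(0,1)$. Item 1 of Def. 9 gives $I_{n+1}\subseteq I_n$, and item 2 gives an element of $I_n\setminus I_{n+1}$. This is impossible. ∎

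## 4 From Certificates to Integer Values

We now prove a converse for **regular** certificates, that is, those with finitely many labelled subtrees up to isomorphism. A **clique** is a set of pairwise conflicting cells. For cells $u,u'$, the **interval** $[u,u']$ is the set of cells $v$ with $u\preceq v\preceq u'$.

**Lemma 11.** *In a regular certificate without ladders, each interval has a finite bound on the size of its cliques.*

*Proof.* Suppose that $[u,u']$ contains arbitrarily large cliques. Fix a depth greater than those of $u$ and $u'$. Only finitely many nodes lie at or above this depth. So some node at this depth has arbitrarily large cliques of $[u,u']$ in its subtree.

Take such a finite clique and walk down from that node, always entering a child whose subtree contains the most members of the clique. If the current subtree contains $n$ members, the next contains at least $(n-|F|)/|J|$. Whenever the number drops, record the current node and one member left behind.

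In this way we obtain arbitrarily long sequences of nodes $z_0,z_1,\dots$ and cells $v_0,v_1,\dots$ of the clique. Each $z_{i+1}$ is a proper descendant of $z_i$. For $i<k$, the path from $v_i$ to $v_k$ visits $z_i,\dots,z_k$ in this order. The paths from $u$ and from $u'$ to $v_k$ visit $z_0,\dots,z_k$ in this order.

For each $i<k$, fix a strand for $[{=}v_k]\sqsubseteq[{\ne}v_i]$. For each $k$, fix strands for $u\preceq v_k$ and for $v_k\preceq u'$. Colour each triple $i<l<k$ by the port name and the two register names that these three strands use at $z_l$.

Let $t$ be the number of subtrees up to isomorphism. By Ramsey's theorem, after passing to a subsequence, all triples from $\{0,\dots,2t+2\}$ have the same colour $(p,r,r')$. Among the $t+1$ odd indices there are $l<l'$ such that $z_l$ and $z_{l'}$ have isomorphic subtrees. Put $k=l+1$ and $g=2t+2$, so that $0<l<k<l'<g$.

The conflict strands of the pairs $(0,g)$, $(0,k)$ and $(k,g)$ give, respectively,

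$$(z_{l'},p)\sqsubseteq(z_l,p),\qquad[{=}v_k]\sqsubseteq(z_l,p),\qquad(z_{l'},p)\sqsubseteq[{\ne}v_k].$$

The order strands of $v_g$ and $v_k$ give

$$u\preceq(z_l,r)\preceq(z_{l'},r),\qquad(z_{l'},r')\preceq(z_l,r')\preceq u',\qquad(z_l,r)\preceq v_k\preceq(z_l,r').$$

Let $c=(p_1,p_2,p_3)=(p,[{\ge}r],[{\le}r'])$. By Lemma 7(1), item 1 of Def. 9 holds for $z_l$ and $z_{l'}$. Moreover, $[{=}v_k]$ is $\sqsubseteq$-below the four ports

$$(z_l,p_1),\quad(z_l,p_2),\quad(z_l,p_3),\quad(z_{l'},\bar p_1).$$

Strands witnessing these four relations all pass through $z_k$, say at port names $n_1,\dots,n_4$. Applying (meet) along the path from $v_k$ to $z_k$ gives $(n_1,\dots,n_4)\in N(z_k)$. Hence $z_l\Rightarrow_cz_{l'}$.

All the $\mathrm{bot}$ registers are $\approx$-equivalent and strictly below $u$, so $\mathrm{bot}<r$ at $z_l$. Likewise $r'<\mathrm{top}$ at $z_l$. Write $z_{l'}=z_l\pi$ with $\pi\in J^+$. Since the two subtrees are isomorphic,

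$$z_l\Rightarrow_cz_l\pi\Rightarrow_cz_l\pi^2\Rightarrow_c\cdots$$

is a ladder, a contradiction. ∎

In general, a bound on cliques does not bound the chromatic number. It does here because of the way conflicts cross the tree. Recall that a finite graph has **rank-width** at most $\rho$ if its vertices can be placed at distinct leaves of a tree with inner nodes of degree three, so that the following holds: for each edge of the tree, the adjacency matrix between the two sides has rank at most $\rho$ over $\mathbb F_2$.

**Theorem 12** (Dvořák and Král' [11, Thm. 1]). *For all $\rho$ and $n$ there is $n'$ such that every finite graph of rank-width at most $\rho$ and clique number at most $n$ is $n'$-colourable.*

**Lemma 13.** *Let $B$ be a set of cells of a certificate, whose cliques have bounded size. Then there is a solution on $B$ in a finite linear order.*

*Proof.* We first bound the rank-width of $(C,\#)$ for finite $C\subseteq B$. Attach each cell of $C$ to its node as a new leaf, and take the subtree spanned by these leaves. Expand nodes of degree greater than three into trees of degree three, and suppress nodes of degree two.

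For each edge of the resulting tree, there is a node $x$ of $T$ lying on the path between any two cells $v,w$ on opposite sides. By Lemma 5,

$$v\mathrel\#w\quad\text{iff}\quad[{=}v]\sqsubseteq(x,p)\sqsubseteq[{\ne}w]\text{ for some }p\in P.$$

So the row of $v$ in the matrix of this cut is determined by a subset of $P$, and the rank is at most $2^{|P|}$.

By Thm. 12, the finite subgraphs of $(B,\#)$ can be coloured with a fixed number of colours. By compactness [7], $(B,\#)$ has a proper colouring $\chi$ with finitely many colours. By Lemma 7(2), we may take $\chi$ constant on $\approx$-classes, giving each class the colour of one representative.

Let $h(v)$ be the maximal length of a $\prec$-chain in $B$ ending at $v$. Such chains are cliques by Lemma 7(3), so $h$ is bounded. It is constant on $\approx$-classes and increases strictly along $\prec$. Therefore $v\mapsto(h(v),\chi(v))$, with the lexicographic order, is a solution on $B$. ∎

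It remains to arrange these finite solutions along $\mathbb Z$.

**Proposition 14.** *Every regular certificate without ladders has a solution in $\mathbb Z$.*

*Proof.* Enumerate the cells as $u_1,u_2,\dots$, possibly with repetitions, and let $B_n=\bigcup_{i,j\le n}[u_i,u_j]$, so that $B_0=\emptyset$. These sets increase and cover all cells. Each is convex with respect to $\preceq$, and has cliques of bounded size by Lemma 11.

Split $B_{n+1}\setminus B_n$ into the set $L_n$ of cells that are $\preceq$-below some element of $B_n$, and the remainder $U_n$. Order these blocks as

$$\dots,\ L_2,\ L_1,\ L_0,\ U_0,\ U_1,\ U_2,\ \dots$$

Suppose $v\preceq w$, with $v\in B_{n+1}\setminus B_n$ and $w\in B_{n'+1}\setminus B_{n'}$. If $n>n'$, then $v\in L_n$. If $n<n'$, then $w\in U_{n'}$, by convexity of $B_{n'}$. If $n=n'$ and $w\in L_n$, then $v\in L_n$. In every case the block of $v$ is not to the right of the block of $w$.

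By Lemma 13, each block has a solution in a finite linear order. Placing these orders side by side gives a solution of the certificate in an order that embeds in $\mathbb Z$. ∎

## 5 Decidability and Its Limits

### 5.1 The Decision Procedure

Certificates can be searched for with tree automata; see [17] for the background.

**Proposition 15.** *One can decide in exponential time whether $\phi$ has a certificate, and whether it has one without ladders. If it has one without ladders, then it has a regular one without ladders.*

*Proof.* The sets $K$, $J$, $R$ and $P$ have polynomial size. Store the labels of each edge at its lower node, and pad $T$ to $J^*$ with blanks. A certificate is then a tree over an alphabet of exponential size. All conditions except (end) concern a node and its children. They are checked by a tree automaton that remembers the current label.

The branches violating (end) are recognized by a Büchi word automaton of constant size. The branches carrying a ladder are recognized by a Büchi word automaton of polynomial size. This automaton guesses $c$, the nodes $x_n$, the intermediate nodes $z$, and the strands required by Def. 9, and it visits an accepting state at each $x_n$. At most six strands are open at any moment, so a state consists of a bounded number of port names and flags.

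Determinize the union of these word automata [21], or only the first one if ladders are allowed. Complement the result and run it along all branches. Together with the local checks, this gives a parity tree automaton of exponential size with polynomially many priorities, accepting exactly the required certificates. Its emptiness game is solved in exponential time, and a positional winning strategy yields a regular tree. ∎

We can now combine the results obtained so far.

**Theorem 16.** *For XPPML formulas of arity at most two, and for forward XPPML formulas of arbitrary arity, the following four problems are ExpTime-complete: finite satisfiability, and satisfiability over $\mathbb N$, over $\mathbb Z$ and over $\mathbb Q$.*

*Proof.* Both fragments contain PDL, which is ExpTime-hard and has the finite model property [16]. We turn to the upper bounds.

**Arity at most two.** By Props. 8 and 10, $\phi$ is satisfiable over $\mathbb Q$ iff it has a certificate. By Props. 8, 10, 14 and 15, it is satisfiable over $\mathbb Z$ iff it has a certificate without ladders. Both conditions are decided by Prop. 15.

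Let $U$ be the Kleene star of the union of all labels of $\phi$ and their converses, and let $l,h$ be fresh attributes. Put

$$\phi_{\mathbb N}=\phi\land\bigwedge_{f\in F}\neg\langle U.f<\varepsilon.l\rangle,\qquad\phi_{\rm fin}=\phi_{\mathbb N}\land\bigwedge_{f\in F}\neg\langle U.f>\varepsilon.h\rangle.$$

Restricting a model to the connected component of its initial point preserves truth. Hence $\phi_{\mathbb N}$ is satisfiable over $\mathbb Z$ iff $\phi$ is satisfiable over $\mathbb N$. Likewise, $\phi_{\rm fin}$ is satisfiable over $\mathbb Z$ iff $\phi$ has a model with finitely many values. By Lemma 4, the latter holds iff $\phi$ is finitely satisfiable.

**Forward formulas.** Let $\phi$ be forward of arity $n$, and let $A$ be the union of its labels. We store the recent history in fresh attributes $f^{(2)},\dots,f^{(n)}$, writing $f^{(1)}=f$, and in fresh propositions $e_1,\dots,e_n$. Let $\theta$ be the conjunction of $[A^*]e_1$, of $\neg e_i$ for $1<i\le n$, and of

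$$[A^*]\Big((e_i\to[A]e_{i+1})\land(\neg e_i\to[A]\neg e_{i+1})\land[A]\big(f^{(i+1)}_1=f^{(i)}_2\big)\Big)$$

for all $i<n$ and all attributes $f$ of $\phi$. Obtain $\phi'$ from $\phi$ by replacing each $f_i\bowtie g_j$ with $e_{\max(i,j)}\land f^{(i)}_1\bowtie g^{(j)}_1$.

Suppose $\theta$ holds at $x$, and let $s$ be a forward path from $x$. Then $e_i$ holds at $s[1]$ iff $i\le|s|$, and in that case $f^{(i)}(s[1])=f(s[i])$. Only such valuations arise in evaluating $\phi$, so $\phi$ and $\phi'$ agree at $x$. Thus every model of $\theta\land\phi'$ is a model of $\phi$.

Conversely, let $\mathcal G,x\models\phi$. Take as points the valuations $s$ of $\mathcal G$ of length at most $n$. For each $a$-neighbour $y$ of $s[1]$, put an $a$-edge from $s$ to the sequence of the last $n$ points of $sy$ (all of them, if there are fewer). Let $s$ inherit the propositions of $s[1]$, let $e_i$ hold iff $i\le|s|$, and put $f^{(i)}(s)=f(s[\min(i,|s|)])$.

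Forward paths from $x$ in the two graphs correspond bijectively, so $\phi$ still holds at $x$. By construction $\theta$ holds there too, and hence so does $\phi'$. The new graph uses no new values and is finite if $\mathcal G$ is. Since $\theta\land\phi'$ has arity at most two and polynomial size, the first case applies. ∎

At arity one, truth depends only on the current point, so path expressions define binary relations on points. **Hybrid XPath with Kleene star** extends this fragment with nominals $o$, each true at exactly one point, and with steps $@o$ leading to that point.

**Corollary 17.** *For Hybrid XPath with Kleene star, converse and two-path data tests, the four problems of Thm. 16 are ExpTime-complete. So is containment of path expressions over finite data graphs. Over finite graphs with values in $\mathbb Q$, this remains true if a side of a test may be a rational constant.*

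*Proof.* Treat nominals as propositions. Define $U$ as above, including one fresh label $b$, and let $I=\varepsilon\cup\bigcup_o(o?;U;o?)$. Replace each ordinary step $\delta$ by $I;\delta;I$, and each $@o$ by $U;o?$. For every nominal $o$, every proposition or nominal $p$, and every attribute $f$ of the formula, add the conjunct

$$\langle U\rangle o\ \land\ \neg\big(\langle U\rangle(o\land p)\land\langle U\rangle(o\land\neg p)\big)\ \land\ \neg\langle(U;o?).f\ne(U;o?).f\rangle.$$

A model of the original formula satisfies the translation once $b$ is made total. Conversely, in a connected model of the translation, points sharing a nominal agree on all propositions, nominals and values. So $I$ defines an equivalence relation, and each nominal names one point of the quotient. By induction on expressions, each translated formula holds at $x$ iff the original holds at $[x]$. In the same induction, the endpoints of each translated path from $x$ project onto the endpoints of the original path from $[x]$.

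Constants $d_1<\dots<d_n$ can be replaced by fresh attributes of a fresh nominal, required to be in increasing order. An automorphism of $(\mathbb Q,<)$ then restores their intended values.

Finally, $\alpha$ is contained in $\beta$ over finite graphs iff $\langle\alpha\rangle p\land\neg\langle\beta\rangle p$ is not finitely satisfiable, for a fresh $p$. Hardness follows by testing whether $\phi?$ is contained in $(\neg\top)?$. ∎

### 5.2 Undecidable Extensions

Thm. 16 leaves out the combination of converse with arity at least three. In that case, a path predicate can compare two successors of the same point.

**Theorem 18.** *The four problems of Thm. 16 are undecidable for formulas of arity three with converse. This holds with one edge label, four attributes, only equality in path predicates, and no modalities or tests other than $\langle E\rangle$ and $\langle E^-\rangle$.*

*Proof.* Consider a finite set of tiles with horizontal and vertical compatibility relations $H$ and $W$. It is undecidable whether the tiles cover $\mathbb N^2$, and also whether they cover some finite torus [5, Sec. 3.1].

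Use the tiles as propositions, take attributes $c,e,n,d$, and write $\blacksquare$ for $[E^-]$. Let $\theta$ say that there is a successor, that each successor carries exactly one tile, that

$$\Box\blacksquare\Diamond(c_1=e_3\land n_1=d_3)\ \land\ \Box\blacksquare\Diamond(c_1=n_3\land e_1=d_3),$$

and, for each tile $t$, that $\Box(t\to\blacksquare\Box\psi_t)$, where $\psi_t$ is

$$\big(c_1=c_3\to(t\land e_1=e_3\land n_1=n_3)\big)\land\Big(c_1=e_3\to\bigvee_{(t,t')\in H}t'\Big)\land\Big(c_1=n_3\to\bigvee_{(t,t')\in W}t'\Big).$$

Suppose $\theta$ holds at $x$, and let $C$ be the set of values $c(y)$ for successors $y$ of $x$. We apply $\theta$ to the valuations $xyxy'$. The formulas $\psi_t$ show that $\mathrm{east}(c(y))=e(y)$, $\mathrm{north}(c(y))=n(y)$ and the tile of $c(y)$ are well defined. The two existential conjuncts show that east and north map $C$ to itself and commute, since both composites send $c(y)$ to $d(y)$. The tiles respect $H$ and $W$ along these maps.

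Iterating the two maps from any element of $C$ tiles $\mathbb N^2$. If $C$ is finite, choose $k\ge1$ such that $\mathrm{east}^k$ and $\mathrm{north}^k$ are idempotent. Starting in the image of their composite then tiles the $k\times k$ torus.

Conversely, given a tiling of $\mathbb N^2$ or of a torus, take a star whose leaves are the positions. Code positions injectively by natural numbers. Let $c,e,n,d$ hold the codes of the position and of its east, north and north-east neighbours. The centre satisfies $\theta$, and the star is finite in the case of a torus. ∎

The restriction of data tests to two paths is needed as well.

**Proposition 19.** *If tests $\langle\alpha.f<\beta.g<\gamma.h\rangle$, asserting the existence of three such values, are added to the fragment of arity at most two, then the four problems are undecidable.*

*Proof.* Given a two-counter machine, use its instructions as propositions and take attributes $z,x,x',y,y'$. Let $U=(E\cup E^-)^*$. Under $[U]$, require that exactly one instruction holds, that $x_1<x'_1$, and that $\neg\langle\varepsilon.x<U.g<\varepsilon.x'\rangle$ for every attribute $g$. Impose the same conditions on $y,y'$. In a connected model, $x'$ and $y'$ are then the immediate successors of $x$ and $y$ among the values that occur.

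Also under $[U]$, describe the effect of each non-halting instruction on all $E$-successors. We always require $z_1=z_2$. Increment, decrement and no change of the first counter are $x_1=x'_2$, $x'_1=x_2$ and $x_1=x_2$, and its zero test is $x_1=z_1$. The second counter is treated alike. At the initial point, require the initial instruction, $x_1=z_1$, $y_1=z_1$ and $\langle E^*\rangle\mathrm{halt}$.

Along any $E$-path from the initial point, up to its first halting instruction, the numbers of successor steps from $z$ to $x$ and to $y$ are the counters of the run. So the existence of a model implies that the machine halts. Conversely, a halting run gives a finite model over $\mathbb N$, with $z=0$, $x'=x+1$ and $y'=y+1$. ∎

## 6 Conclusions

We have classified the fragments of XPPML given by arity and direction. Without converse, or with arity at most two, reasoning over finite graphs and over $\mathbb N$, $\mathbb Z$ and $\mathbb Q$ has the complexity of PDL. With converse and arity three it is undecidable.

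The upper bound uses two features of the setting. On graphs, every witness can be given a branch of its own, which is impossible for upward navigation on XML trees. Moreover, a negated two-path test constrains values in pairs, so reusing values is a graph colouring problem.

The second feature suggests a further question. Negated equality tests on three or more paths lead to hypergraph colourings, to which Thm. 12 does not apply, and we leave their finite satisfiability problem open. It would also be useful to determine the size of the smallest finite models, and to identify the data domains other than linear orders for which Thm. 16 holds.
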